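# CUTTING AND PASTING EXPERIMENTS: WHAT THE KULLBACK–LEIBLER DIVERGENCE DETERMINES ON A FINITE SAMPLE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two families of strictly positive distributions on finite sample spaces, real analytic on a connected open parameter set, have the same Kullback–Leibler divergence. This happens if and only if, over each compact set of parameters and after a common auxiliary experiment has been adjoined, one can be turned into the other by finitely many moves of two kinds. The first is sufficiency. The second transfers a follow-up experiment from one event to another of equal probability. The proof rests on Ax's theorem in functional transcendence. The same method shows, with no genericity assumption, that the stationary points of entropy plus a rational function give only finitely many distributions. It follows that the divergence is symmetric on no infinite set of strictly positive distributions on a finite sample space. It also follows that no smooth family of such distributions with nonsingular Fisher information is totally flat in the sense of preferred point geometry.

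*AMS 2020 subject classifications.* Primary 62B11; secondary 62B15, 53B12, 12H05.

*Key words and phrases.* Ax–Schanuel theorem, chain rule, Kullback–Leibler divergence, preferred point, scissors congruence, total flatness.

**1. Introduction.** A geometric invariant is fully understood only when we know which objects it fails to tell apart. Two polygons have equal area exactly when one can be cut into pieces and reassembled into the other. For polyhedra Dehn (1901) found a second invariant besides volume, and Sydler (1965) proved that there are no more. In both cases an equality of invariants is always explained by a finite sequence of elementary operations.

We ask the corresponding question for the basic invariant of statistical geometry. A family $E=(p_1(\theta),\ldots,p_N(\theta))$ of distributions on $N$ outcomes has the Kullback–Leibler divergence

$$d_E(\phi,\theta)=\sum_i p_i(\phi)\big[\ln p_i(\phi)-\ln p_i(\theta)\big].$$

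This function determines the Fisher metric and all the $\alpha$-connections of Amari (1990). Critchley, Marriott and Salmon (1994) stressed that it is an extrinsic quantity, which reflects how the family sits among all distributions. They compared it with the geodesic distance of a preferred point metric. They showed that it equals half the squared distance under a condition called total flatness, and they characterised that condition among full exponential families. Two questions arise. How much of the embedded family does the divergence determine? And beyond exponential families, when can it be a squared geodesic distance? We treat both for finite sample spaces.

There are two evident reasons why families may share a divergence. One is sufficiency. The other is the chain rule: a follow-up experiment contributes its own divergence multiplied by the probability that it is carried out, whichever event triggers it. Our main result is that, for analytic families on a connected parameter set, there is no third reason. Over any compact set of parameters, and in the presence of a common auxiliary experiment, every equality of divergences is produced by finitely many applications of these two principles. The families may be transcendental, and their sample spaces may have any finite sizes.

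The method also gives a finiteness theorem for stationary points of entropy, which answers the second question in the negative. On a finite sample space the divergence of a regular family is never half the squared geodesic distance, either for a single Riemannian metric or for the preferred point metrics.

Earlier work has mostly concerned different questions. Hobson (1969), Baez and Fritz (2014) and Leinster (2019) show that the chain rule, with some regularity, characterises the divergence. Our result goes the other way, from an equality of divergences to a derivation of it by the chain rule. Lê (2005) proves that a compact statistical manifold can be realised on a finite sample space, which is an existence theorem for the derivatives of the divergence up to order three. Nagaoka (2017) gives a geometric characterisation of the families equivalent by sufficiency to a full simplex.

Closest in spirit is the work of Cathelineau (1988, 1996) on the algebra of scissors congruence. He showed that, over a field of characteristic zero, the functional equation of entropy presents the kernel of the map $a\otimes b\mapsto a\,db/b$ [see also Elbaz-Vincent and Gangl (2002) and the appendix there by Kontsevich]. The algebraic half of our proof belongs to this circle of ideas. What has to be added is the passage from an identity between real functions to an algebraic identity, and the construction of moves in which all probabilities stay positive.

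Section 2 gives definitions and the known results that we use (Theorem 1). Section 3 classifies the families with a given divergence (Theorem 2). Section 4 contains the finiteness theorem (Theorem 3) and its consequences for geodesic distances (Theorem 4). All proofs are in the Appendix.

**2. Families, coordinates and derivations.** Unless otherwise stated, $M$ is a connected open subset of $\mathbf R^m$, $m\ge1$, with a fixed base point $\theta_0$. Analytic means real analytic.

2.1. *Finite families.*

DEFINITION. A *finite family* on $M$ is a finite list $E=(p_1,\ldots,p_N)$ of strictly positive functions on $M$ with sum 1. It is *analytic* if the $p_i$ are analytic. It is *regular* if they are $C^\infty$ and the Fisher information is everywhere nonsingular.

For positive probability vectors we write $d_{kl}(x,x')=\sum_i x_i\ln(x_i/x_i')$, so that $d_E(\phi,\theta)=d_{kl}(p(\phi),p(\theta))$. Let $F=(q_1,\ldots,q_{N'})$ be a second family. The *product* $E\otimes F$ has probabilities $p_iq_j$ and divergence $d_E+d_F$. For a constant $0<t<1$, the *mixture* $(1-t)E\oplus tF$ has the $N+N'$ probabilities $(1-t)p_i$ and $tq_j$. It describes choosing an experiment by a recorded coin toss, and its divergence is $(1-t)d_E+td_F$.

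2.2. *Preferred point geometry.* For a regular family let $s_i(\theta)$ be the gradient of $\ln p_i(\theta)$. The mean and covariance of this score under a *preferred point* $\phi$ are

$$\mu^\phi(\theta)=\sum_ip_i(\phi)s_i(\theta),\qquad g^\phi(\theta)=\sum_ip_i(\phi)s_i(\theta)s_i(\theta)^t-\mu^\phi(\theta)\mu^\phi(\theta)^t .$$

Since $-\mu^\phi$ is the gradient of $d_E(\phi,\cdot)$, knowing $\mu$ is the same as knowing $d_E$. Let $D(\phi,\theta)$ be the squared $g^\phi$-geodesic distance from $\phi$ to $\theta$.

The family is *totally flat* if, for each $\phi$, there are coordinates in which $g^\phi$ is constant and $\mu^\phi$ is linear in $\theta-\phi$. In that case $d_E(\phi,\theta)=\frac12D(\phi,\theta)$ for $\theta$ near $\phi$ [Critchley, Marriott and Salmon (1994), Theorem 3]. Normal location families are totally flat.

2.3. *Monomial coordinates.* Let $x_1,\ldots,x_n$ be positive analytic functions on $M$. The functions $x_i/x_i(\theta_0)$ generate a torsion-free multiplicative group, which therefore has a basis $y_1,\ldots,y_k$. Thus

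$$x_i=x_i(\theta_0)\prod_{a=1}^k y_a^{\,n_a(x_i)} \tag{1}$$

for unique integers $n_a(x_i)$.

DEFINITION. The $y_a$ are *monomial coordinates* for $x_1,\ldots,x_n$, and $n(x_i)\in\mathbf Z^k$ is the *exponent vector* of $x_i$.

When the $x_i$ are probabilities, (1) presents the family as a curved exponential family with canonical parameter $\ln y$ and an integer-valued canonical statistic. The functions $\ln y_a$ vanish at $\theta_0$ and are linearly independent over $\mathbf Q$. They may well be dependent over $\mathbf R$.

2.4. *Known results.* A *derivation* of a field containing $\mathbf R$ is an $\mathbf R$-linear map $\delta$ with $\delta(uv)=u\,\delta v+v\,\delta u$. It obeys the usual rules for differentiating rational expressions, but it need not satisfy $\delta\ln u=\delta u/u$.

THEOREM 1.

(i) [Ax (1971), Theorem 3]. *Let $\Delta$ be a set of derivations of a field $L_0\supset\mathbf R$ whose common kernel is $\mathbf R$. Let $\zeta_a,y_a\in L_0$, $y_a\ne0$, satisfy $\delta\zeta_a=\delta y_a/y_a$ for $\delta\in\Delta$ and $1\le a\le k$. If the $\zeta_a$ are $\mathbf Q$-linearly independent modulo $\mathbf R$, then $\mathbf R(\zeta,y)$ has transcendence degree at least $k+\operatorname{rank}(\delta\zeta_a)_{\delta,a}$ over $\mathbf R$.*

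(ii) [Wilkie (1996); van den Dries and Miller (1994)]. *Consider a finite system of polynomial equations and inequalities in some real variables, the logarithms of some positive ones among them, and real parameters. Its solution set is a finite disjoint union of embedded analytic submanifolds, called cells, each a point or analytically diffeomorphic to an open cube. The number of cells is bounded independently of the parameters.*

(iii) [Frisch (1967); see Andradas, Bröcker and Ruiz (1996), Chapter VIII]. *The ring of germs of analytic functions along a compact semianalytic subset of $\mathbf R^m$, such as a finite union of closed cubes, is Noetherian and regular.*

(iv) [Popescu (1986)]. *Every homomorphism from a finitely generated $\mathbf R$-algebra to a regular Noetherian $\mathbf R$-algebra factors through a smooth, finitely generated $\mathbf R$-algebra.*

We use part (i) in the following form, which is implicit in Ax's proof [compare Kirby (2009)]. Let $L$ be the field of quotients of analytic functions on $M$.

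LEMMA 1. *In the situation of* (1) *there are derivations $\delta_1,\ldots,\delta_k$ of $L$ such that, for all $a$ and $i$,*

$$\delta_a(\ln x_i)-\frac{\delta_ax_i}{x_i}=n_a(x_i). \tag{2}$$

These derivations respect every algebraic relation. The amount by which they fail to respect the logarithm is exactly the canonical statistic.

**3. Families with the same divergence.** Let $G$ and $H$ be finite families and let $A$ be a set of outcomes of $G$. Write $G\circ_AH$ for the experiment in which we observe $G$ and then, if $A$ has occurred, make an independent observation from $H$. The chain rule states that

$$d_{G\circ_AH}(\phi,\theta)=d_G(\phi,\theta)+P_\phi(A)\,d_H(\phi,\theta). \tag{3}$$

DEFINITION. A *sufficiency move* reorders the outcomes of a family, replaces one probability $p_i$ by the pair $tp_i,(1-t)p_i$ with $0<t<1$ constant, or reverses such a replacement.

A *transfer* replaces $G\circ_AH$ by $G\circ_BH$, where $A$ and $B$ are disjoint events of $G$ with $P_\theta(A)=P_\theta(B)$ for all $\theta$.

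Two families are *congruent over* a compact set $K\subset M$ if finitely many sufficiency moves and transfers lead from one to the other, all the families involved being finite and analytic on a neighbourhood of $K$.

By (3), congruent families have the same divergence on $K\times K$.

EXAMPLE 1. Given $E$, let $F$ be the experiment in which a fair coin decides between two independent observations from $E$ and none. A single transfer connects $F$ with $\frac12E\oplus\frac12E$, so $d_F=d_E$. If $E$ is regular, the preferred point metric of $F$ is $g^\phi+\mu^\phi(\mu^\phi)^t$. Hence $E$ and $F$ are not equivalent by sufficiency, and the divergence does not determine the preferred point metric.

EXAMPLE 2. For $j,l=1,\ldots,5$ put $u_j(\theta)=1+\frac12\cos(\theta-2\pi j/5)$, and define $E$ and $F$ by

$$p_j\propto u_j^4,\qquad q_{jl}\propto u_j^3u_l^3\Big[1+\tfrac{44}{51}\cos\tfrac{2\pi(j-l)}5\Big].$$

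An average over five equally spaced angles integrates trigonometric polynomials of degree four exactly. Therefore

$$\tfrac15\sum_lu_l^3\Big[1+\tfrac{44}{51}\cos\tfrac{2\pi(j-l)}5\Big]=\tfrac{11}8u_j .$$

It follows that both margins of $q$ equal $p$, and that neither normalising constant depends on $\theta$. Hence $d_F=\frac64d_E$. Three observations from $E$ thus have the same divergence as two from $F$, although neither experiment is visibly a rearrangement of the other.

The main theorem says that a rearrangement nevertheless exists once an auxiliary experiment is allowed.

THEOREM 2. *Let $E=(p_i)$ and $F=(q_j)$ be finite analytic families on the connected open set $M$. The following are equivalent.*

(i) *$d_E=d_F$ on $M\times M$.*

(ii) *In monomial coordinates for the combined list $(p,q)$, the exponent vector has the same mean in the two families:*

$$\sum_ip_i(\theta)\,n(p_i)=\sum_jq_j(\theta)\,n(q_j)\qquad\text{for all }\theta\in M. \tag{4}$$

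(iii) *For every compact $K\subset M$ there is a finite family $C$, analytic near $K$, such that for every $0<\varepsilon<1$ the mixtures $(1-\varepsilon)E\oplus\varepsilon C$ and $(1-\varepsilon)F\oplus\varepsilon C$ are congruent over $K$.*

(iv) *For every compact $K\subset M$ there is a finite family $C$, analytic near $K$, such that $E\otimes C$ and $F\otimes C$ are congruent over $K$.*

Condition (4) plays the part of Dehn's invariant, with probabilities in place of edge lengths and log-likelihoods in place of angles. On its face it is much stronger than (i). Statement (i) says only that the difference of the two sides of (4) is orthogonal to the real span of the vectors $\ln y(\theta)$, and this span can be a small subspace of $\mathbf R^k$.

The congruences in (iii) and (iv) are exact, and the auxiliary family is returned unchanged. By (iii) it need only be performed with arbitrarily small probability. We do not decide whether it can be omitted altogether.

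The theorem covers every linear identity $\sum_rc_rd_{E_r}=0$ with real coefficients among finite analytic families. After the negative terms are moved to the other side and the identity is rescaled, each side is the divergence of a mixture, padded if necessary with the one-outcome family.

COROLLARY 1. *Let $E$ and $F$ be finite analytic families on $M$, with $N$ and $N'$ outcomes, and suppose that $d_E=d_F$.*

(i) *Each $q_j$ is algebraic over $\mathbf R(p_1,\ldots,p_N)$, and conversely.*

(ii) *If $N\ge2$, the functions $p_1,\ldots,p_{N-1}$ are algebraically independent over $\mathbf R$, and $N'\le N$, then $F$ is $E$ with its outcomes reordered.*

By part (i), the divergence determines the dimension of the smallest algebraic variety containing the family. Part (ii) applies even to curves: if a curve satisfies no polynomial relation beyond $\sum p_i=1$, its divergence fixes its position in the simplex up to relabelling.

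Families which are not analytic reduce to the analytic case piece by piece.

COROLLARY 2. *Let $E$ and $F$ be finite families, with $N$ and $N'$ outcomes, on an arbitrary parameter set, and suppose that $d_E=d_F$. The parameter set can be partitioned into parts, bounded in number in terms of $N$ and $N'$, with the following property. On each part, $E$ and $F$ arise by a common substitution of the parameter from a pair of analytic families satisfying the conditions of Theorem 2. If the parameter set is $M$ and the families are continuous, then the substitutions are continuous and the union of the interiors of the parts is dense in $M$.*

**4. Projections and geodesic distances.** A squared distance can be stationary along a whole submanifold, as when the centre of a sphere is projected onto the sphere. The next theorem shows that, in the presence of algebraic constraints, entropy never behaves in this way.

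THEOREM 3. *Let $c_1,\ldots,c_N>0$, and let $h(x,w)$ be a quotient of real polynomials in $x\in\mathbf R^N$ and $w\in\mathbf R^l$. Consider*

$$\Phi(x,w)=\sum_{i=1}^Nc_i\,x_i\ln x_i+h(x,w)$$

*on the set where all $x_i>0$ and the denominator of $h$ is nonzero. Then $x$ takes only finitely many values on the set of stationary points of $\Phi$. Their number is bounded in terms of $N$, $l$ and the degrees of the two polynomials.*

The variables $w$ may include model parameters and Lagrange multipliers, so polynomial constraints are covered. The theory of Khovanskii (1991) bounds the number of nondegenerate solutions of such equations. The point of Theorem 3 is that no choice of coefficients, however special, produces a continuum of values of $x$. Weights of mixed sign must be excluded, as $x_1\ln x_1-x_2\ln x_2+w(x_1-x_2)$ shows.

COROLLARY 3. *Let $p(w)$ be a finite family whose probabilities are rational functions of $w$, with nonvanishing denominators, on an open subset of $\mathbf R^l$. For every positive probability vector $r$, the stationary points of $w\mapsto d_{kl}(p(w),r)$ give only finitely many distributions $p(w)$. Their number is bounded independently of $r$.*

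No identifiability is assumed, so latent class models are included. The statement is false for the Fisher geodesic distance. For $N=3$, a small geodesic circle about $r$ is an ordinary circle in the coordinates $\sqrt{p_i}$. It therefore has a rational parametrisation, and all its points are equally far from $r$.

We now compare the divergence directly with geodesic distances.

THEOREM 4.

(i) *A set of strictly positive distributions on $N$ outcomes on which $d_{kl}$ is symmetric is finite, and its size is bounded in terms of $N$.*

(ii) *Let $E$ be a regular finite family. The preferred points $\phi$ for which $d_E(\phi,\theta)=\frac12D(\phi,\theta)$ for all $\theta$ near $\phi$ form a meagre subset of $M$. In particular, no regular finite family is totally flat.*

Neither part assumes analyticity. By part (i), the divergence of a nonconstant continuous finite family $E$ on $M$ is not a function of any symmetric distance. Nor is the reversed divergence $d_E(\theta,\phi)$ the divergence of another finite family $F$, since $E\otimes F$ would then contradict part (i).

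Finiteness of the sample space is essential. The divergence is symmetric for normal location families and for the Cauchy family [see Nielsen and Okamura (2021)]. Finite families can also come very close to symmetry.

EXAMPLE 3. Let $p_j(\theta)=N^{-1}[1+\frac12\cos(\theta-2\pi j/N)]$ for $1\le j\le N$, with $N\ge3$. The divergence is the $N$-point trapezoidal approximation to the integral of a periodic analytic function. That integral is an even function of $\theta-\phi$. Hence $d_E(\phi,\theta)-d_E(\theta,\phi)$ is uniformly exponentially small in $N$. By Theorem 4(i), however, it does not vanish identically on any interval of parameters.

## APPENDIX

PROOF OF LEMMA 1. We may assume $k\ge1$. Put $\zeta_a=\ln y_a$ and $L_0=\mathbf R(\zeta,y)\subset L$, and let $\tau$ be the transcendence degree of $L_0$ over $\mathbf R$. The derivations of $L_0$ form an $L_0$-vector space $\mathcal D$ of dimension $\tau$. On it define the linear forms

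$$\eta_a(\delta)=\delta\zeta_a-\delta y_a/y_a,\qquad a=1,\ldots,k.$$

Let $\rho$ be their rank and $\Delta$ their common kernel, so that $\dim\Delta=\tau-\rho$.

Suppose that $f\in L_0$ is annihilated by $\Delta$. By linear algebra there are $u_a\in L_0$ with $\delta f=\sum_au_a\eta_a(\delta)$ for all $\delta\in\mathcal D$. Every derivation from $L_0$ into $L$ is an $L$-linear combination of members of $\mathcal D$, so it satisfies the same identity. The partial derivatives $\partial/\partial\theta^j$ are such derivations, and every $\eta_a$ vanishes on them. Hence $f$ is constant on the connected set $M$. The common kernel of $\Delta$ is therefore $\mathbf R$.

A member of $\Delta$ is determined by its values on the $\zeta_a$, so the matrix $(\delta\zeta_a)$ has rank $\tau-\rho$. Theorem 1(i) gives $\tau\ge k+\tau-\rho$, whence $\rho=k$. We can thus choose $\delta_a\in\mathcal D$ with $\eta_b(\delta_a)=1$ for $b=a$ and $\eta_b(\delta_a)=0$ otherwise. In characteristic zero derivations extend to any larger field, so we extend the $\delta_a$ to $L$. Now (2) follows from (1). □

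PROOF OF THEOREM 2. Each of (iii) and (iv) implies (i), by (3) and the formulae of Section 2.1. We prove (i) ⇒ (ii) ⇒ (iii), and then deduce (iv).

*Step 1:* (i) *implies* (ii). Let $x$ be the combined list $(p,q)$. Put $c_i=1$ on its first part and $c_i=-1$ on its second. Subtracting (i) at $(\phi,\theta)$ from (i) at $(\phi,\theta_0)$ gives

$$\sum_ic_i\,x_i(\phi)\big[\ln x_i(\theta)-\ln x_i(\theta_0)\big]=0. \tag{5}$$

For fixed $\phi$ this is a linear relation in $L$ with real coefficients. Applying the derivation $\delta_a$ of Lemma 1, we obtain

$$\sum_ic_i\,x_i(\phi)\,(\delta_a\ln x_i)(\theta)=0 .$$

This holds for every $\phi$ and for every $\theta$ in a dense open set which does not depend on $\phi$. Putting $\phi=\theta$ shows that $\sum_ic_ix_i\,\delta_a\ln x_i=0$ in $L$. Also $\sum_ic_ix_i=0$, and so $\sum_ic_i\,\delta_ax_i=0$. Subtracting and using (2) gives $\sum_ic_ix_in_a(x_i)=0$, which is (4).

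*Step 2: a ring of experiments.* Assume (ii). We encode experiments algebraically, with disjoint union as sum and independent observation as product. This device is familiar in the comparison of experiments [see, e.g., Farooq, Fritz, Haapasalo and Tomamichel (2024)].

Enlarge $K$ to a connected finite union of closed cubes in $M$ containing $\theta_0$, and let $\mathcal A$ be the ring of analytic germs along $K$. Let $\Gamma$ be the multiplicative group of germs which are positive on $K$ and equal to 1 at $\theta_0$. Let $\mathbf R[\Gamma]$ be its group algebra, with basis elements $[\gamma]$. For any positive germ $f$ put

$$[f]=f(\theta_0)\,[f/f(\theta_0)].$$

Then $[ff']=[f][f']$, and $[tf]=t[f]$ for constants $t>0$.

The *mass* is the algebra homomorphism $\mathbf R[\Gamma]\to\mathcal A$ sending $[\gamma]$ to $\gamma$. It is onto, because on the compact set $K$ every germ is a difference of positive germs. Let $I$ be its kernel.

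Call an element of $\mathbf R[\Gamma]$ *nonnegative* if all its coefficients are nonnegative. A family $E$ gives the nonnegative element $[E]=\sum_i[p_i]$ of mass 1, and every nonnegative element of mass 1 arises in this way. Families giving the same element are related by sufficiency moves, since they coincide once proportional probabilities are merged.

Let $A$ and $B$ be nonzero nonnegative elements of equal mass, let $H$ be nonnegative of mass 1, and let $W$ be nonnegative. Suppose that $W+A+B$ has mass 1. Listing the terms of $W$, $A$ and $B$ as separate outcomes gives a first-stage family. One transfer, together with sufficiency moves, then effects

$$W+AH+B\ \longleftrightarrow\ W+A+BH. \tag{6}$$

*Step 3: $[E]-[F]$ lies in $I^2$.* Consider the Laurent polynomial

$$Q(Y)=\sum_ip_i(\theta_0)Y^{n(p_i)}-\sum_jq_j(\theta_0)Y^{n(q_j)} .$$

We have $Q(y)=1-1=0$, and (4) says that $(\partial Q/\partial Y_a)(y)=0$ for every $a$.

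By Theorem 1(iii) and (iv), the inclusion of $\mathbf R[y_1^{\pm1},\ldots,y_k^{\pm1}]$ in $\mathcal A$ factors through a smooth finitely generated algebra $\mathcal B$. Extend the resulting map $\mathbf R[Y^{\pm1}]\to\mathcal B$ to a surjection

$$\mathcal R=\mathbf R[Y^{\pm1},Z_1,\ldots,Z_e]\to\mathcal B,$$

and call its kernel $J$. Then $Q$ and all its first partial derivatives belong to $J$. Since $\mathcal B$ is smooth, the conormal map $J/J^2\to\Omega_{\mathcal R/\mathbf R}\otimes\mathcal B$, $f\mapsto df$, is injective [Matsumura (1986), Theorem 25.2]. Hence $Q\in J^2$.

Define a homomorphism $\mathcal R\to\mathbf R[\Gamma]$ as follows. Send $Y_a$ to $[y_a]$, and send each $Z_b$ to any element whose mass is the image of $Z_b$ in $\mathcal A$. This homomorphism followed by the mass is the composite $\mathcal R\to\mathcal B\to\mathcal A$, so it carries $J$ into $I$. It also carries $Q$ to $[E]-[F]$. Thus $[E]-[F]\in I^2$.

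*Step 4: proof of* (iii). If $[E]=[F]$, sufficiency moves are enough. Otherwise $[E]-[F]$ is a finite sum of products $uv$ of nonzero elements of $I$.

The positive and negative parts of a nonzero element of $I$ are both nonzero, and they have the same positive mass. Write $v=v^+-v^-$, let $f$ be the common mass, and put $H^\pm=[1/f]v^\pm$. Then $H^\pm$ are nonnegative of mass 1, and

$$uv=u[f](H^+-1)-u[f](H^--1).$$

Splitting $\pm u[f]\in I$ into positive and negative parts, we obtain

$$[E]-[F]=\sum_{r=1}^s(A_r-B_r)(H_r-1),$$

where $A_r,B_r$ are nonzero, nonnegative and of equal mass, and $H_r$ is nonnegative of mass 1. Put

$$U=\sum_r(A_rH_r+B_r),\qquad V=\sum_r(A_r+B_rH_r).$$

Then $[E]+V=[F]+U$.

Suppose that a family has the form $W+t[E]+tU$, with $W$ nonnegative and $t>0$. Then $s$ moves of type (6) turn it into

$$W+t[E]+tV=W+t[F]+tU. \tag{7}$$

Let $f_U$ be the mass of $U$ and choose a constant $R>\max_Kf_U$. Define the family $C$ by $[C]=R^{-1}(U+[R-f_U])$. Given $\varepsilon$, choose an integer $\nu$ so large that $t=(1-\varepsilon)/\nu\le\varepsilon/R$. Then $\varepsilon[C]-tU$ is nonnegative. Starting from $(1-\varepsilon)[E]+\varepsilon[C]$, we can therefore apply (7) $\nu$ times. Each application replaces one copy of $t[E]$ by $t[F]$ and restores $\varepsilon[C]$. This proves (iii).

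*Step 5:* (i) *implies* (iv). The families $E'=\frac12E\oplus\frac12(E\otimes E)$ and $F'=\frac12F\oplus\frac12(F\otimes F)$ have equal divergences. Let $C'$ be the family that (iii) provides for this pair, and define $C$ by $[C]=\frac23+\frac13[C']$.

Apply (6) with $A=\frac13$ and $B=\frac13[E]$, first with $H=[E]$ and then with $H=[C']$. This gives

$$\begin{aligned}[E][C]=\tfrac23[E]+\tfrac13[E][C']\ &\longleftrightarrow\ \tfrac13[E]^2+\tfrac13+\tfrac13[E][C']\\ &\longleftrightarrow\ \tfrac13[E]^2+\tfrac13[E]+\tfrac13[C']=\tfrac23[E']+\tfrac13[C'].\end{aligned}$$

The same holds for $F$. Statement (iii) with $\varepsilon=\frac13$ joins the two chains. □

PROOF OF COROLLARY 1. (i) The field $\mathbf R(p,q)$ equals $\mathbf R(y)$. Let $\delta$ be a derivation of this field which annihilates every $p_i$. Applying it to (4) gives $\sum_jn_a(q_j)\,\delta q_j=0$ for each $a$. Multiply by $\delta y_a/y_a$ and sum over $a$. By (1),

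$$\sum_j(\delta q_j)^2/q_j=0 .$$

The $\delta q_j$ are real functions on a dense open set and the $q_j$ are positive, so every $\delta q_j$ vanishes. A finitely generated field extension in characteristic zero with no nonzero derivation over the base field is algebraic. The converse follows by symmetry.

(ii) In the polynomial ring $\mathbf R[p_1,\ldots,p_{N-1}]$, the elements $p_1,\ldots,p_N$ are linearly independent irreducibles, no two of them proportional. By unique factorisation no nontrivial monomial in them is constant, so the vectors $n(p_i)$ are linearly independent.

The left side of (4) is therefore a tensor of rank $N$. It follows that $N'=N$, that the $q_j$ form a basis for the span of the $p_i$, and that the $n(q_j)$ form a basis for the span of the $n(p_i)$.

Each $q_j$ is thus a nonconstant polynomial of degree one. Since the exponent vectors are integral, some positive power of $q_j$ is a constant times a Laurent monomial in the $p_i$. Unique factorisation gives $q_j=t_jp_{\sigma(j)}$ with $t_j$ constant, and linear independence makes $\sigma$ a permutation. Finally $\sum q_j=\sum p_i$ forces every $t_j$ to equal 1. □

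PROOF OF COROLLARY 2. Fix a parameter value $\theta_0$, and let $T$ be the linear span of the vectors $(p(\phi),-q(\phi))$. Let $S$ be the set of pairs $(x,x')$ of positive probability vectors such that

$$(x,-x')\in T,\qquad\big(\ln x-\ln p(\theta_0),\ \ln x'-\ln q(\theta_0)\big)\perp T.$$

Equation (5) needs no regularity, and it shows that $(p,q)$ maps the parameter set into $S$. Any two points $(x,x')$ and $(\tilde x,\tilde x')$ of $S$ satisfy $d_{kl}(x,\tilde x)=d_{kl}(x',\tilde x')$.

By Theorem 1(ii), $S$ is a disjoint union of cells whose number is bounded in terms of $N$ and $N'$. On each cell, $x$ and $x'$ are analytic families with equal divergences; a point gives a pair of constant families. Take as parts the inverse images of the cells.

Cells are locally closed, so in the continuous case the parts are locally closed too. Their boundaries are then nowhere dense, which proves the last assertion. □

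PROOF OF THEOREM 3. Put $u=(x,w)$, and denote partial derivatives of $h$ by subscripts. The stationary points are the solutions of

$$h_{x_i}(u)=-c_i(1+\ln x_i),\qquad h_{w_j}(u)=0. \tag{8}$$

Apply Theorem 1(ii), with the $c_i$ and the coefficients of $h$ as parameters. It then suffices to prove that $x$ is constant on each cell of positive dimension. Parametrise such a cell by an open cube $M$, so that (8) becomes a set of identities in $L$.

Since $h$ is rational, any two derivations $\delta,\delta'$ of $L$ satisfy

$$\sum_{\alpha,\beta}h_{\alpha\beta}(u)\,\delta u_\alpha\,\delta'u_\beta=\sum_\beta\delta\big(h_\beta(u)\big)\,\delta'u_\beta=-\sum_ic_i\,\delta(\ln x_i)\,\delta'x_i .$$

The left side is symmetric in $\delta$ and $\delta'$, and hence so is the right.

Take monomial coordinates for $x_1,\ldots,x_N$. Let $\delta=\delta_a$ be as in Lemma 1, and let $\delta'=\partial$ be any coordinate derivative on $M$. Since $\partial\ln x_i=\partial x_i/x_i$, the symmetry gives

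$$0=\sum_ic_i\Big(\delta_a\ln x_i-\frac{\delta_ax_i}{x_i}\Big)\partial x_i=\sum_ic_i\,n_a(x_i)\,\partial x_i .$$

Multiply by $\partial\ln y_a$ and sum over $a$. By (1),

$$\sum_ic_i(\partial x_i)^2/x_i=0 .$$

All the $c_i$ are positive, so $\partial x=0$ and $x$ is constant on the cell. □

PROOF OF COROLLARY 3. Apply Theorem 3 to

$$\Phi(x,w,\lambda)=\sum_ix_i\ln x_i-x\cdot\ln r+\lambda\cdot(p(w)-x).$$

If $w$ is stationary for $d_{kl}(p(w),r)$, then $\Phi$ is stationary at $x=p(w)$, $\lambda_i=1+\ln(x_i/r_i)$. The degrees involved are bounded independently of $r$. □

PROOF OF THEOREM 4. (i) Let $S$ be a nonempty set on which $d_{kl}$ is symmetric, and fix $x^0\in S$. For $x,x'\in S$, the defect in the Pythagorean relation is

$$d_{kl}(x,x^0)+d_{kl}(x^0,x')-d_{kl}(x,x')=(x-x^0)\cdot(\ln x'-\ln x^0).$$

By hypothesis this is symmetric in $x$ and $x'$.

Choose a basis $(u_b,v_b)$, $1\le b\le l\le2N$, for the span of the vectors $(x-x^0,\ln x-\ln x^0)$ with $x\in S$. By bilinearity, $u_b\cdot v_c=u_c\cdot v_b$. Define

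$$\Phi(x,w,\lambda)=\sum_ix_i(\ln x_i-\ln x^0_i-1)-\tfrac12\sum_{b,c}(u_b\cdot v_c)w_bw_c-\lambda\cdot\Big(x-x^0-\sum_bw_bu_b\Big).$$

Its stationarity equations are

$$\lambda=\ln x-\ln x^0,\qquad x-x^0=\sum_bw_bu_b,\qquad u_b\cdot\Big(\lambda-\sum_cw_cv_c\Big)=0\quad\text{for all }b.$$

Every $x\in S$ solves them, if we take $w$ to be the coordinates of $(x-x^0,\ln x-\ln x^0)$ in the chosen basis. Theorem 3 now bounds the size of $S$ in terms of $N$.

(ii) For $x\in\mathbf R^N$ and $\theta\in M$ put

$$\mu_x=\sum_ix_is_i(\theta),\qquad g_x=\sum_ix_is_i(\theta)s_i(\theta)^t-\mu_x\mu_x^t,\qquad R_\theta(x)=\tfrac12\mu_x^tg_x^{-1}\mu_x .$$

The matrix $g_x$ is positive definite whenever $x$ is a positive probability vector. Indeed, if $v^ts_i(\theta)$ does not depend on $i$, then it is zero because the score has mean zero under $p(\theta)$. Nonsingularity of the Fisher information then gives $v=0$.

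Thus $R_\theta$ is a rational function of $x$ whose denominator $\det g_x$ has no zero in the open simplex. Since $\mu_x=0$ at $x=p(\theta)$, the gradient of $R_\theta$ vanishes there.

By the Gauss lemma, near $\phi$ the differential of $\frac12D(\phi,\cdot)$ has squared $g^\phi$-norm $D(\phi,\cdot)$. Hence, if $d_E(\phi,\cdot)=\frac12D(\phi,\cdot)$ near $\phi$, then

$$d_E(\phi,\theta)=R_\theta(p(\phi)) \tag{9}$$

for $\theta$ near $\phi$. Let $M_j$ be the set of $\phi\in M$ for which (9) holds whenever $\theta\in M$ and $|\theta-\phi|<1/j$. Each $M_j$ is closed in $M$, and it suffices to show that each has empty interior.

Suppose not. Then (9) holds on $O\times O$ for some open ball $O$. Put

$$h_\theta(x)=R_\theta(x)+x\cdot\ln p(\theta).$$

By (9), for every $\theta\in O$ the rational function $h_\theta$ agrees on $p(O)$ with $\sum_ix_i\ln x_i$.

Let $f_1,\ldots,f_e$ generate the ideal of real polynomials vanishing on $p(O)$, and fix $\theta_1\in O$. The numerator of $h_\theta-h_{\theta_1}$ belongs to this ideal, and so does $\sum_ix_i-1$. At $x=p(\theta)$, both $\nabla(h_\theta-h_{\theta_1})$ and $\mathbf 1=(1,\ldots,1)$ therefore lie in the span of the $\nabla f_b$. At the same point $\nabla h_\theta=\ln p(\theta)$, so

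$$\nabla\Big(\sum_ix_i\ln x_i-h_{\theta_1}\Big)=\mathbf 1+\nabla(h_\theta-h_{\theta_1})\in\operatorname{span}\{\nabla f_b\}.$$

Consequently, for every $\theta\in O$ there is a $\lambda$ such that $(p(\theta),\lambda)$ is a stationary point of the one function

$$\sum_ix_i\ln x_i-h_{\theta_1}(x)+\sum_b\lambda_bf_b(x).$$

By Theorem 3, $p(O)$ is finite. This contradicts the nonsingularity of the Fisher information, so every $M_j$ is nowhere dense. The statement about total flatness follows from Section 2.2 and Baire's theorem. □
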